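# A short proof of the norm estimates for random rectangular Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short and elementary proof of Adamczak's theorem on $N\times n$ Toeplitz matrices generated by independent centered random variables of variance one. For $N\ge n$, the expected operator norm is at most $C(\sqrt N+\sqrt{n\log n})$. We prove this with no assumption on higher moments, as Adamczak conjectured. If the $p$-th moments are uniformly bounded for some $p>2$ and $N\gg n\log(2n)$, then with high probability the matrix divided by $\sqrt N$ is almost an isometry.

## 1 Introduction

**Background on random Toeplitz matrices** Meckes [7] showed that a symmetric $n\times n$ Toeplitz matrix with independent centered subgaussian coefficients has norm $O(\sqrt{n\log n})$. Sen and Virág [11] found the exact asymptotics for variance one coefficients with bounded $p$-th moments, $p>2$. Under the same moment assumption, Adamczak [1] determined the order of the norm for rectangular matrices of all shapes and proved that sufficiently tall ones are almost isometric. Later, Djehiche, Mazhar and Rojas [5] obtained explicit deviation bounds for tall subgaussian matrices, and Onatski [9] found the asymptotics of the norm when the ratio of the sides is bounded or grows slowly.

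The proofs in [1] and [5] follow a common plan. After two corners of the matrix are removed, its Gram matrix becomes Toeplitz. The symbol of the Gram matrix is a chaos of order two indexed by the circle, and its supremum is estimated by the Hanson–Wright inequality and chaining with respect to two metrics. For unbounded coefficients, [1] also needs a comparison with a Gaussian chaos and a moment bound for the largest of certain sums of squares.

In this note we cut the generating sequence into blocks before taking the Fourier transform. This leaves only $O(n)$ frequencies, and at each of them a sum of independent scalar variables. We need no chaining, no estimates for chaoses and no prior result on random matrices. The only probabilistic inequality beyond those of Markov and Jensen that we quote without proof is the Efron–Stein inequality.

**Notation and the main theorem** Let $J=\{1-n,\dots,N-1\}$. For $a\in\mathbb R^J$ put
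$$T(a)=[a_{i-j}]_{1\le i\le N,\,1\le j\le n}.$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm of a vector, and $\|\cdot\|$ for the $\ell_2^n\to\ell_2^N$ operator norm. All coefficients are real.

**Theorem 1.1.** *Let $X=(X_j)_{j\in J}$ be a sequence of independent random variables with $\mathbb EX_j=0$ and $\mathbb EX_j^2=1$, and let $T=T(X)$. Then*
$$\big(\mathbb E\|T\|^2\big)^{1/2}\le 17\Big(\sqrt{N\vee n}+\sqrt{(N\wedge n)\log(N\wedge n)}\Big).\tag{1}$$
*Suppose in addition that $\mathbb E|X_j|^p\le L^p$ for all $j$ and some $p>2$, and let $\delta,\varepsilon\in(0,1)$. There is a constant $C_{L,p,\delta,\varepsilon}$ such that if $N\ge C_{L,p,\delta,\varepsilon}\,n\log(2n)$, then with probability at least $1-\delta$,*
$$(1-\varepsilon)|x|\le\frac{|Tx|}{\sqrt N}\le(1+\varepsilon)|x|\qquad\text{for all }x\in\mathbb R^n.\tag{2}$$

The proof occupies Section 2. Three standard inequalities are collected in the Appendix.

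**Comparison with the original statement** Theorem 1.1 contains [1, Theorem 1.1], where $\mathbb E\|T\|$ is bounded under the $p$-th moment assumption, with $C_pL$ in place of $17$ (note that $L\ge1$). For variance alone, [1, Proposition 1.2] loses a logarithmic factor in an intermediate range of $N$, and the bound without this loss is conjectured there. We are not aware of an earlier proof of the conjecture. As explained in [1], the order in (1) is attained by random signs.

The condition for (2) is written in [1] with $n\log n$. For $n\ge2$ this differs from ours only in the constant. For $n=1$ the logarithm has to be replaced by a positive number, as we have done.

**Sources of the method** Fourier analysis is the usual tool for these matrices [7, 11, 1]. In particular, Onatski and Kargin [10] express $|Ax|^2$, for a rectangular circulant matrix $A$, as a weighted average of a periodogram. Our formula (3) is a blockwise version of this. Up to normalization, the function $P_a$ below is Bartlett's averaged periodogram [2]; see [6] for non-asymptotic bounds on it that are uniform in the frequency. Blocks of length $n$ also appear in [1], where they serve to bound one of the chaining metrics. Separating long blocks by short gaps is Bernstein's device [3]. Splitting the coefficients of a Rademacher sum into an $\ell_1$ part and an $\ell_2$ part is familiar from the work of Montgomery-Smith [8]. What lets us work with second moments only is the bound (5) on the $\ell_1$ part.

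## 2 Proof of Theorem 1.1

The transpose of $T$ is a matrix of the same kind, so we assume that $N\ge n$. We extend all vectors by zeros to sequences on $\mathbb Z$. For $x\in\mathbb R^n$, the vector $T(a)x$ is then the restriction of the convolution $a*x$ to $\{1,\dots,N\}$. Put $\widehat a(\omega)=\sum_ja_j\omega^j$.

Let $d>n$ be an integer, let $\Omega$ be the set of $d$-th roots of unity, and let $I_1,\dots,I_m\subset J$ be disjoint intervals, each with at most $d-n$ elements. Define
$$a^k=a\mathbf 1_{I_k},\qquad P_a(\omega)=\sum_{k=1}^m|\widehat{a^k}(\omega)|^2 .$$
Each of the sequences $x$ and $a^k*x$ is supported on at most $d$ consecutive integers. Parseval's identity on $\mathbb Z/d\mathbb Z$ therefore gives, for every unit vector $x\in\mathbb R^n$,
$$\sum_{k=1}^m|a^k*x|^2=\sum_{\omega\in\Omega}\frac{|\widehat x(\omega)|^2}{d}\,P_a(\omega),\qquad \sum_{\omega\in\Omega}\frac{|\widehat x(\omega)|^2}{d}=1.\tag{3}$$
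Thus the first sum is a convex combination of the $d$ numbers $P_a(\omega)$. We will use this twice, with different intervals. The first application is the following proposition, which is needed for both assertions of the theorem.

**Proposition 2.1.** *Let $Y=(Y_j)_{j\in J}$ be a sequence of independent centered random variables with $\mathbb EY_j^2\le1$. Then*
$$\mathbb E\|T(Y)\|^2\le 96\,\mathbb E|Y|^2+128\,n\log(2n).$$

*Proof.* Take $d=2n$ and partition $J$ into consecutive intervals $I_k$ of length $n$, the last one possibly shorter. A row of $T(a)$ involves at most two of these intervals. Hence $|T(a)x|^2\le2\sum_k|a^k*x|^2$, and by (3),
$$\|T(a)\|^2\le2\max_{\omega\in\Omega}P_a(\omega).\tag{4}$$

For $y\in\mathbb R^{I_k}$ let $D(y)=\min\{\|y-w\|_1: w\in\mathbb R^{I_k},\ |w|^2\le2n\}$. We claim that $D_k=D(Y^k)$ satisfies
$$\mathbb ED_k^2\le2\,\mathbb E|Y^k|^2.\tag{5}$$
Indeed, $0\le D_k\le\|Y^k\|_1$, so $D_k$ is square integrable. The function $D$ is $1$-Lipschitz for the $\ell_1$ norm, so the Efron–Stein inequality (Proposition 3.1) gives $\operatorname{Var}D_k\le\mathbb E|Y^k|^2$. By Markov's inequality, $\mathbb P(D_k>0)=\mathbb P(|Y^k|^2>2n)\le1/2$. The Cauchy–Schwarz inequality then gives $(\mathbb ED_k)^2\le\frac12\mathbb ED_k^2$, that is, $\mathbb ED_k^2\le2\operatorname{Var}D_k$. This proves (5).

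Now fix $a\in\mathbb R^J$ and write $a=u+w$, where $|w^k|^2\le2n$ and $\|u^k\|_1=D(a^k)$ for each $k$. Either $w^k=a^k$ or $|a^k|^2>2n$, so $|w|\le|a|$. Let $\sigma=(\sigma_j)$ be independent random signs, acting on vectors coordinatewise. For every $\omega\in\Omega$, the triangle inequality gives
$$P_{\sigma u}(\omega)\le\sum_kD(a^k)^2.$$
Proposition 3.2 with $K=8n$ and the independence of the blocks give
$$\mathbb E\,e^{P_{\sigma w}(\omega)/(8n)}\le\prod_ke^{|w^k|^2/(2n)}\le e^{|a|^2/(2n)}.$$
Consequently, by Jensen's inequality,
$$\mathbb E\max_{\omega\in\Omega}P_{\sigma w}(\omega)\le8n\log\sum_{\omega\in\Omega}\mathbb E\,e^{P_{\sigma w}(\omega)/(8n)}\le8n\log(2n)+4|a|^2 .$$
Applying (4) to $\sigma u$ and to $\sigma w$, we obtain
$$\mathbb E\|T(\sigma a)\|^2\le4\Big(\sum_kD(a^k)^2+8n\log(2n)+4|a|^2\Big).\tag{6}$$

Finally, let $Y,Y',\sigma$ be independent, with $Y'$ a copy of $Y$. By Jensen's inequality and symmetry,
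$$\mathbb E\|T(Y)\|^2\le\mathbb E\|T(Y-Y')\|^2=\mathbb E\|T(\sigma(Y-Y'))\|^2\le4\,\mathbb E\|T(\sigma Y)\|^2.$$
It remains to use (6) conditionally on $Y$, and then (5). $\square$

*Conclusion of the proof of Theorem 1.1.* Since $\mathbb E|X|^2\le2N$ and $n\le N$, Proposition 2.1 gives $\mathbb E\|T\|^2\le281N+128\,n\log n$, which implies (1).

To prove (2), we truncate the coefficients and insert gaps between the blocks, so that the convolutions in (3) no longer overlap. Proposition 2.1 will control everything that has been removed. Set
$$\eta=\delta(\varepsilon/35)^2,\qquad \tau=(L^p/\eta)^{1/(p-2)}\ge1,\qquad t=\frac{\eta}{64\tau^2},\qquad d=\lceil1/\eta\rceil\, n,\qquad m=\lfloor N/d\rfloor.$$
Note that $\mathbb EX_j^2\mathbf 1_{\{|X_j|>\tau\}}\le L^p\tau^{2-p}=\eta$. The numbers $\eta$, $t$ and $d/n$ depend only on $L,p,\delta,\varepsilon$. So if $C_{L,p,\delta,\varepsilon}$ is large enough, the assumption on $N$ ensures that
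$$2d\le\eta N,\qquad n\log(2n)\le\eta N,\qquad 2d\,e^{-t^2m}\le\delta/2.\tag{7}$$

Let $I_k=\{(k-1)d,\dots,kd-n-1\}$ for $k=1,\dots,m$, and let $I=\bigcup_kI_k$. Write $X=W+Y$, where
$$W_j=X_j\mathbf 1_{\{|X_j|\le\tau\}}-\mathbb EX_j\mathbf 1_{\{|X_j|\le\tau\}}\quad\text{for }j\in I,\qquad W_j=0\quad\text{for }j\notin I.$$

We first bound $T(Y)$. The variables $Y_j$ are independent and centered. Their variance is at most $\eta$ for $j\in I$ and equals $1$ for $j\in J\setminus I$. Moreover $\#I\le N$ and
$$\#(J\setminus I)=(N-md)+mn+n-1\le\eta N+2d\le2\eta N.$$
Thus $\mathbb E|Y|^2\le3\eta N$, and Proposition 2.1 together with (7) gives $\mathbb E\|T(Y)\|^2\le416\,\eta N$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\|T(Y)\|\le32\sqrt{\eta N/\delta}.\tag{8}$$

We turn to $T(W)$. Put $s^2=\mathbb E|W|^2$, so that $\mathbb EP_W(\omega)=s^2$ for every $\omega\in\Omega$. Since $\mathbb EW_j^2\le1$ and $\#I\le N$, the triangle inequality in $L_2$ gives
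$$s\le\sqrt N\le(\mathbb E|X|^2)^{1/2}\le s+\sqrt{3\eta N}.\tag{9}$$
Fix $\omega\in\Omega$ and let $K=16\tau^2d$. As $|W_j|\le2\tau$, Proposition 3.2 shows that the independent variables $Z_k=|\widehat{W^k}(\omega)|^2/K$ satisfy $\mathbb Ee^{Z_k}\le e$. Since $4tmK\le\eta N$, Proposition 3.3 gives
$$\mathbb P\big(|P_W(\omega)-s^2|>\eta N\big)\le2e^{-t^2m}.$$
By (7) and the union bound, with probability at least $1-\delta/2$,
$$\max_{\omega\in\Omega}|P_W(\omega)-s^2|\le\eta N.\tag{10}$$

Suppose that (8) and (10) both hold, and let $x\in\mathbb R^n$ be any unit vector. The sequence $W^k*x$ is supported in $\{(k-1)d+1,\dots,kd\}$. These sets are disjoint and lie in $\{1,\dots,N\}$, so $|T(W)x|^2=\sum_k|W^k*x|^2$. By (3) and (10), this number is within $\eta N$ of $s^2$. Hence $|T(W)x|$ is within $\sqrt{\eta N}$ of $s$. Adding the errors from (9) and (8), we get
$$\big||Tx|-\sqrt N\big|\le\big(1+\sqrt3+32\big)\sqrt{\eta N/\delta}\le\varepsilon\sqrt N,$$
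which is (2). $\square$

**Remark** The $p$-th moments were used only to choose $\tau\ge1$ with $\sup_j\mathbb EX_j^2\mathbf 1_{\{|X_j|>\tau\}}\le\eta$. Thus (2) also holds when the $X_j^2$ belong to a fixed uniformly integrable family, with a constant depending on that family and on $\delta,\varepsilon$. This covers every i.i.d. sequence with mean zero and variance one. As observed in [1], the first two moments alone cannot give (2) with a constant independent of the distributions.

## 3 Appendix

All three inequalities below are classical. The first is the Efron–Stein inequality [4, Theorem 3.1]. We include the short proofs of the other two, in the forms used above.

**Proposition 3.1.** *Let $Y_1,\dots,Y_r$ be independent and let $F=f(Y_1,\dots,Y_r)$ be square integrable. Let $F_j$ be obtained from $F$ by replacing $Y_j$ with an independent copy. Then*
$$\operatorname{Var}F\le\frac12\sum_j\mathbb E(F-F_j)^2.$$
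*In particular, $\operatorname{Var}F\le\sum_j\operatorname{Var}Y_j$ if $f$ is $1$-Lipschitz for the $\ell_1$ norm.*

The next statement is a version of Hoeffding's inequality.

**Proposition 3.2.** *Let $\xi=(\xi_j)$ be a finite sequence of independent centered real random variables with $|\xi_j|\le b_j$. If $\omega\in\mathbb C$, $|\omega|=1$, $K>0$ and $K\ge4|b|^2$, then*
$$\mathbb E\,e^{|\widehat\xi(\omega)|^2/K}\le e^{4|b|^2/K}.$$

*Proof.* By convexity, $\mathbb Ee^{\lambda\xi_j}\le\cosh(\lambda b_j)\le e^{\lambda^2b_j^2/2}$ for real $\lambda$. Let $g$ be a standard Gaussian vector in $\mathbb R^2=\mathbb C$, independent of $\xi$. Integrating the middle expression below first in $g$, or first in $\xi$, we get
$$\mathbb E\,e^{|\widehat\xi(\omega)|^2/K}=\mathbb E\exp\Big(\sqrt{2/K}\sum_j\xi_j\langle g,\omega^j\rangle\Big)\le\mathbb E\,e^{|b|^2|g|^2/K}=\frac1{1-2|b|^2/K}.$$
Now use $(1-z)^{-1}\le e^{2z}$ for $0\le z\le1/2$. $\square$

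The last statement is a version of Bernstein's inequality.

**Proposition 3.3.** *Let $Z_1,\dots,Z_m$ be independent nonnegative random variables with $\mathbb Ee^{Z_k}\le e$. Then for $0<t\le1$,*
$$\mathbb P\Big(\Big|\sum_{k=1}^m(Z_k-\mathbb EZ_k)\Big|>4tm\Big)\le2e^{-t^2m}.$$

*Proof.* The exponential series shows that $e^{\pm tz}\le1\pm tz+t^2e^z$ for $z\ge0$. Hence $\mathbb Ee^{\pm t(Z_k-\mathbb EZ_k)}\le e^{3t^2}$, and Markov's inequality bounds each tail by $e^{3t^2m-4t^2m}$. $\square$
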